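# Curvature and injectivity radius of the preconditioned generalized Stiefel manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riemannian preconditioning replaces the standard metric on the generalized Stiefel manifold $\{X:X^TBX=I_p\}$ by a metric defined by a cheaper matrix $M$. The choice of $M$ is usually judged by the Riemannian Hessian at the optimum. However, $M$ also changes the curvature and the injectivity radius, on which many guarantees for Riemannian algorithms depend. These quantities are known for $M=B$, where the manifold is homogeneous. In this paper we treat every constant preconditioner. In terms of the eigenvalues of $M^{-1}B$, we find the exact range of the sectional curvature, we determine the injectivity radius to within a factor of $1.26$, and we give a necessary and sufficient condition for positive Ricci curvature. The last property is governed by the effective rank of $M^{-1}B$, and can hold for arbitrarily ill-conditioned pencils. In particular, dominant subspace preconditioning guarantees it for all data exactly when at least $p+1$ eigenvectors are used.

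## 1 Introduction

Let $B,M\in\mathbb R^{d\times d}$ be symmetric positive-definite (SPD). This paper studies the generalized Stiefel manifold
$$\mathrm{St}_B(p,d)=\{X\in\mathbb R^{d\times p}:X^TBX=I_p\}$$
with the metric $\langle\xi,\eta\rangle_M=\mathrm{Tr}(\xi^TM\eta)$. We denote this Riemannian manifold by $\mathcal M$. The constraint appears in generalized eigenvalue problems and in canonical correlation analysis. The standard choice $M=B$ requires linear solves with $B$. Shustin and Avron [1] developed the components needed to optimize with any other $M$, and analyzed the choice through the Riemannian Hessian at the optimum.

That analysis concerns one cost function at one point. Other guarantees depend on the manifold itself. Sectional curvature and injectivity radius enter complexity bounds for first-order methods [2, 3], and Ricci curvature enters mixing bounds for sampling [4]. This suggests a question: *how much does a preconditioner bend the manifold, and which preconditioners keep its Ricci curvature positive?*

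For $M=B$ it suffices to compute at a single point, and the geodesics are explicit. For general $M$ the curvature varies from point to point, it involves the solution of a Sylvester equation, and no formula for the geodesics is available [1]. Nevertheless, the question has an explicit answer.

Let $b_1\ge\dots\ge b_d>0$ be the eigenvalues of $M^{-1}B$. For $p\le d-1$ define
$$\phi(x)=\frac{b_1b_2+x^2}{b_2+x},\qquad \Phi=\max_{\substack{J\subseteq\{3,\dots,d\}\\|J|=p-1}}\ \sum_{j\in J}\phi(b_j),\qquad \Delta=\sum_{j=3}^d b_j-\Phi .\tag{1.1}$$
Table 1 summarizes our results. The first two rows do not depend on $p$. The third row, which is our main result, follows from a sharp lower bound on the Ricci tensor.

**Table 1.** Geometry of $\mathcal M$ for $2\le p\le d-2$.

| Quantity | $M=B$ (known) | Any SPD $M$ |
|---|---|---|
| Range of sectional curvature (Theorem 3.2) | $[-\frac12,1]$ | $\left[-\dfrac{b_1^2}{b_{d-1}+b_d},\ \dfrac{b_1b_2}{b_d}\right]$ |
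| Injectivity radius (Theorem 3.4) | $\pi$ | $c\sqrt{\dfrac{b_d}{b_1b_2}}$ with $\pi\le c<3.94$ |
| Positive Ricci curvature (Theorem 3.7) | always | if and only if $\Delta>0$ |

### 1.1 Related Work

**Riemannian Preconditioning.** Metric selection as a form of preconditioning was developed by Mishra and Sepulchre [5]. We use the metrics and the projection formula of [1]. Later designs, such as [6, 7], also aim at the conditioning of the Hessian.

**Curvature and Injectivity Radius of the Stiefel Manifold.** Nguyen [8] computed the curvature and Ricci tensors of a one-parameter family of metrics that contains the Euclidean and the canonical metric. For the Euclidean metric, Zimmermann and Stoye proved that the sectional curvature lies in $[-1/2,1]$ [9] and that the injectivity radius is $\pi$ [10]. The injectivity radius in the one-parameter family is studied in [11, 12]. All of these metrics are homogeneous. The Euclidean results are the case $M=B$ of Table 1.

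As in [9], we use a matrix inequality of Wu and Chen [13], and as in [10] we use Klingenberg's estimate. In place of explicit geodesics, we use a matrix version of Horn's proof of Fenchel's theorem [14].

**Weighted Stiefel Manifolds in Mechanics.** The same metrics interpolate between the ellipsoid ($p=1$) and the rigid body ($p=d$), and their geodesic equations were studied in [15, 16]. The curvature of ellipsoids is classical, and the case $p=d=3$ is covered by Milnor's formulas [17]. We are not aware of earlier sharp curvature bounds for $1<p<d$ and general $M$.

## 2 Preliminaries

### 2.1 Notation and Basic Definitions

We assume $d\ge3$. We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\xi_k$ for the $k$-th column of $\xi$, and $\epsilon_1,\dots,\epsilon_p$ for the standard basis of $\mathbb R^p$. The symmetric and skew-symmetric parts of a matrix are denoted by $\mathrm{sym}$ and $\mathrm{skew}$. Unless stated otherwise, the indices $k,l,m$ range over $1,\dots,p$. We set
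$$G=X^TBM^{-1}BX,\qquad \kappa(B,M)=\frac{b_1}{b_d},\qquad r(B,M)=\frac{b_1+\dots+b_d}{b_1},$$
and call $r(B,M)$ the *effective rank*.

The map $X\mapsto M^{1/2}X$ is an isometry from $\mathcal M$ onto $\mathrm{St}_{M^{-1/2}BM^{-1/2}}(p,d)$ with the Frobenius metric. It preserves $G$, the products $\xi^TB\eta$ and the numbers $b_j$. **In all proofs we therefore take $M=I$.** Then $B$ has orthonormal eigenvectors $u_1,\dots,u_d$ with eigenvalues $b_1,\dots,b_d$.

Right multiplication by an orthogonal matrix is also an isometry. Thus, when working at one point, we may assume $G=\mathrm{diag}(g_1,\dots,g_p)$. The matrix $\hat X=B^{1/2}X$ has orthonormal columns and $G=\hat X^TB\hat X$. Cauchy interlacing gives, for $k\ne l$,
$$b_d\le g_k\le b_1,\qquad g_k+g_l\ge b_{d-1}+b_d,\qquad \min(g_k,g_l)\le b_2.\tag{2.1}$$

An *eigenframe* is a point whose columns are $u_j/\sqrt{b_j}$ for $p$ distinct indices $j$. At an eigenframe the $g_k$ are the corresponding $b_j$, and $u_a\epsilon_k^T$ is tangent for every unused index $a$.

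### 2.2 Riemannian Geometry

The tangent space at $X$ is $\{\xi:\mathrm{sym}(X^TB\xi)=0\}$. By [1, Lemma 3.1] with $M=I$, the normal component of $Z\in\mathbb R^{d\times p}$ is $BXS$, where $S$ is the symmetric solution of
$$GS+SG=2\,\mathrm{sym}(X^TBZ).\tag{2.2}$$

We use three standard facts [18].

* **Gauss equation.** For a submanifold of Euclidean space with second fundamental form $\mathrm{II}$, put
$$\mathcal K(\xi,\eta)=\langle \mathrm{II}(\xi,\xi),\mathrm{II}(\eta,\eta)\rangle-\|\mathrm{II}(\xi,\eta)\|^2.$$
For orthonormal $\xi,\eta$ this is the sectional curvature. Summing over an orthonormal basis of tangent vectors $\eta$ gives $\mathrm{Ric}(\xi,\xi)$.
* **Klingenberg's estimate.** Suppose a compact manifold has sectional curvature at most $K_+>0$, and all nonconstant closed geodesics have length at least $\ell$. Then $\mathrm{inj}\ge\min(\pi/\sqrt{K_+},\ell/2)$.
* **Index form.** Let $\eta$ be a parallel unit field orthogonal to a unit-speed geodesic segment $X(s)$. Suppose $h\not\equiv0$ vanishes at both ends and $\int(\dot h^2-\mathcal K(\dot X,\eta)h^2)\,ds\le0$. Then the segment contains a point conjugate to its initial point, so its length is at least $\mathrm{inj}$.

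## 3 Curvature of the Preconditioned Generalized Stiefel Manifold

### 3.1 The Second Fundamental Form

**Lemma 3.1.** *Let $M=I$. Then $\mathrm{II}(\xi,\eta)=-BXS$, where $GS+SG=2\,\mathrm{sym}(\xi^TB\eta)$. If $G$ is diagonal, then*
$$\mathcal K(\xi,\eta)=\sum_{k,l}\frac{2}{g_k+g_l}\Big[(\xi^TB\xi)_{kl}(\eta^TB\eta)_{kl}-\mathrm{sym}(\xi^TB\eta)_{kl}^2\Big].\tag{3.1}$$

*Proof.* Differentiating the constraint twice along a curve gives $\mathrm{sym}(X^TB\ddot X)=-\dot X^TB\dot X$. The first claim follows from (2.2) and polarization. If $G$ is diagonal, then $S_{kl}=2\,\mathrm{sym}(\xi^TB\eta)_{kl}/(g_k+g_l)$. For symmetric $S,S'$,
$$\langle BXS,BXS'\rangle=\sum_{k,l}\tfrac12(g_k+g_l)S_{kl}S'_{kl}.$$
The Gauss equation now gives (3.1). ∎

### 3.2 Sectional Curvature

**Theorem 3.2.** *For $1\le p\le d$, every sectional curvature $K$ of $\mathcal M$ satisfies*
$$-\frac{b_1^2}{b_{d-1}+b_d}\le K\le K_+:=\frac{b_1b_2}{b_d}.$$
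*The lower bound is attained if $2\le p\le d-1$. The upper bound is attained if $p\le d-2$.*

*Proof.* Let $\xi,\eta$ be orthonormal tangent vectors, and put $v_k=B^{1/2}\xi_k$ and $w_k=B^{1/2}\eta_k$. Expanding (3.1) gives $K=K_1+K_2$, where
$$K_1=\sum_{k,l}\frac{(v_k^Tv_l)(w_k^Tw_l)-(v_k^Tw_l)(v_l^Tw_k)}{g_k+g_l},\qquad K_2=\sum_{k,l}\frac{(v_k^Tv_l)(w_k^Tw_l)-(v_k^Tw_l)^2}{g_k+g_l}.$$
Let $A_{kl}=v_kw_l^T-w_kv_l^T$. For $K_1$ we use $1/(g_k+g_l)=\int_0^\infty e^{-\tau(g_k+g_l)}d\tau$. For $K_2$ we use $\mathrm{Tr}(A^2)=\|\mathrm{sym}A\|^2-\|\mathrm{skew}A\|^2$. This gives
$$K_1=\frac12\int_0^\infty\Big\|\sum_ke^{-\tau g_k}A_{kk}\Big\|^2d\tau,\qquad K_2=\frac12\sum_{k,l}\frac{\|\mathrm{skew}A_{kl}\|^2-\|\mathrm{sym}A_{kl}\|^2}{g_k+g_l}.\tag{3.2}$$

*Lower bound.* We have $K_1\ge0$. By Cauchy–Schwarz, $K_2\ge-\sum_{k,l}q_{kl}/(g_k+g_l)$, where
$$q_{kl}=\tfrac12\big(\|v_k\|^2\|w_l\|^2+\|v_l\|^2\|w_k\|^2\big)-(v_k^Tv_l)(w_k^Tw_l).$$
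These numbers are nonnegative, and $q_{kk}=0$. Moreover,
$$\sum_{k,l}q_{kl}=\|B^{1/2}\xi\|^2\|B^{1/2}\eta\|^2-\Big\|\sum_kv_kw_k^T\Big\|^2\le b_1^2.$$
The lower bound follows from (2.1).

*Upper bound.* A skew-symmetric $\Omega$ has zero diagonal in the eigenbasis of $B$, so
$$\|B^{1/2}\Omega B^{1/2}\|^2\le b_1b_2\|\Omega\|^2.\tag{3.3}$$
Orthonormality gives $\sum_{k,l}\|\xi_k\eta_l^T-\eta_k\xi_l^T\|^2=2$. Hence (3.2) and (3.3) yield $K_2\le b_1b_2/(2b_d)$.

For $K_1$ we use the Wu–Chen inequality
$$\|UV^T-VU^T\|^2\le2\|U\|^2\|V\|^2.$$
To verify it, pad $U,V$ with zero columns to make them square, and use the SVD to assume $U=\mathrm{diag}(\sigma_i)$. The diagonal entries of $UV^T-VU^T$ vanish, and the square of the $(i,j)$ entry is at most $(\sigma_i^2+\sigma_j^2)(V_{ij}^2+V_{ji}^2)$. Summing over $i\neq j$ proves the inequality.

Apply it with $U=\xi e^{-\tau G/2}$ and $V=\eta e^{-\tau G/2}$. Together with (3.3), it gives
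$$K_1\le b_1b_2\int_0^\infty e^{-2\tau b_d}d\tau=\frac{b_1b_2}{2b_d}.$$

*Attainment.* At an eigenframe with distinct unused indices $a,a'$, and for $k\ne l$, formula (3.1) gives
$$\mathcal K(u_a\epsilon_k^T,u_{a'}\epsilon_k^T)=\frac{b_ab_{a'}}{g_k},\qquad \mathcal K(u_a\epsilon_k^T,u_a\epsilon_l^T)=-\frac{b_a^2}{g_k+g_l}.$$
The second formula needs only one unused index. For the upper bound, choose an eigenframe that uses $d$ and omits $1,2$. For the lower bound, choose one that uses $d-1,d$ and omits $1$. ∎

### 3.3 Injectivity Radius

We cannot solve the geodesic equation, but its multiplier is positive semidefinite. This is enough to exclude short closed geodesics.

**Lemma 3.3.** *Every nonconstant closed geodesic of $\mathcal M$ has length at least $2\pi/\sqrt{b_1}$.*

*Proof.* By Lemma 3.1, a geodesic satisfies $\ddot X=-BXS$, where
$$S=2\int_0^\infty e^{-\tau G}\dot X^TB\dot Xe^{-\tau G}d\tau$$
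is positive semidefinite and nonzero. Integrating over a period gives $\int\hat XS\,ds=0$, where $\hat X=B^{1/2}X$.

Suppose the length is less than $2\pi/\sqrt{b_1}$. Then the closed curve $\hat X$ has length less than $2\pi$. Choose points $Y_1,Y_2$ that divide it into two arcs of length less than $\pi$.

For a unit vector $c\in\mathbb R^p$, the curve $\hat X(s)c$ lies on the unit sphere and moves no faster than $\hat X$. Its angles $\theta_1,\theta_2$ with $Y_1c,Y_2c$ therefore satisfy $\theta_1+\theta_2<\pi$. Thus
$$c^T(Y_1+Y_2)^T\hat X(s)c=\cos\theta_1+\cos\theta_2>0.$$
Taking for $c$ the eigenvectors of $S(s)$ gives $\mathrm{Tr}((Y_1+Y_2)^T\hat XS)>0$ for all $s$. This contradicts $\int\hat XS\,ds=0$. ∎

**Theorem 3.4.** *For $1\le p\le d-2$,*
$$\pi\sqrt{\frac{b_d}{b_1b_2}}\ \le\ \mathrm{inj}(\mathcal M)\ <\ 3.94\sqrt{\frac{b_d}{b_1b_2}}.$$
*The lower bound is an equality if $b_2=b_d$. As an inequality, it also holds for $p=d-1$ and $p=d$.*

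*Proof.* Since $K_+\ge b_1$, the lower bound follows from Theorem 3.2, Lemma 3.3 and Klingenberg's estimate.

For the upper bound, fix columns $2,\dots,p$ at $u_j/\sqrt{b_j}$, $j=3,\dots,p+1$. Move the first column at unit speed along the ellipse
$$x=\frac{\cos\theta}{\sqrt{b_d}}\,u_d+\frac{\sin\theta}{\sqrt{b_2}}\,u_2.$$
Its acceleration is a multiple of $Bx$, so the resulting curve $X(s)$ is a geodesic. The constant field $\eta=u_1\epsilon_1^T$ is tangent to $\mathcal M$, parallel, and orthogonal to $\dot X$.

Along this curve $G$ is diagonal. Its first entry is $g=b_d(1+\varrho^2)$, where $\varrho=\sqrt{b_2/b_d-1}\,\sin\theta$. Also $\dot x^TB\dot x=\dot\theta^2=b_2b_d/g$. By (3.1),
$$\mathcal K(\dot X,\eta)=\frac{b_1b_2b_d}{g^2}=\frac{K_+}{(1+\varrho^2)^2}.$$
If $b_2=b_d$ this is constant, and $h=\sin(\sqrt{K_+}s)$ in the index form proves the equality case.

In general, put $\sigma=\sqrt{K_+}\,s$, with $s=0$ at $\theta=0$. Then
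$$\sqrt{1+\varrho^2}\,\Big|\frac{d\varrho}{d\sigma}\Big|\le\sqrt{\frac{b_2-b_d}{b_1}}\le1.$$
Define $\tau$ by $\sigma=\int_0^\tau\cosh^2\tau'\,d\tau'$. Integrating the last inequality gives $|\varrho|\le\sinh|\tau|$. Hence $\mathcal K(\dot X,\eta)\ge K_+/\cosh^4\tau$.

The function $h=\cosh\tau-\tau\sinh\tau$ satisfies
$$\frac{dh}{d\sigma}=-\frac{\tau}{\cosh\tau},\qquad \frac{d^2h}{d\sigma^2}=-\frac{h}{\cosh^4\tau}.$$
It vanishes at $\pm\tau_0$, where $\tau_0\tanh\tau_0=1$, so $\tau_0<1.2$. Integration by parts shows that its index form on $|\tau|\le\tau_0$ is nonpositive. This segment has length
$$\frac{\tau_0+\sinh\tau_0\cosh\tau_0}{\sqrt{K_+}}<\frac{3.94}{\sqrt{K_+}}.\qquad∎$$

### 3.4 Ricci Curvature

Fix $X$ with $G$ diagonal. The vectors $e_k=BX\epsilon_k/\sqrt{g_k}$ satisfy two orthogonality relations:
$$e_k^Te_l=\delta_{kl},\qquad e_k^TB^{-1}e_l=\delta_{kl}/g_k.\tag{3.4}$$
Complete them to an orthonormal basis $e_1,\dots,e_d$, and write $C_{ij}=e_i^TCe_j$ for a symmetric $d\times d$ matrix $C$. Define
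$$t_{kl}=\frac{g_k}{g_k+g_l},\qquad \chi_{kl}=t_{kl}t_{lk}\le\frac14,\qquad T_m=\sum_{l\ne m}t_{ml}.$$
Note that $t_{kl}+t_{lk}=1$. For a tangent vector $\xi$, put
$$z_m=B^{1/2}\xi_m/\sqrt{g_m},\qquad y_{im}=e_i^TB^{1/2}z_m\quad(1\le i\le d).$$
Then $\sum_m\|z_m\|^2=\mathrm{Tr}(\xi^TB\xi G^{-1})$ and $\sum_iy_{im}^2=z_m^TBz_m$. Finally, define the linear functional
$$\Psi(C)=\sum_m\|z_m\|^2\Big(C_{mm}+\sum_{k\ne m}t_{km}C_{kk}\Big)+4\sum_{k<l}\chi_{kl}C_{kl}\,z_k^Tz_l.$$

**Lemma 3.5.** *With this notation,*
$$\begin{aligned}\mathrm{Ric}(\xi,\xi)={}&\mathrm{Tr}(B)\sum_m\|z_m\|^2-\Psi(B)-\sum_m(1+T_m)\sum_{a>p}y_{am}^2\\&-\sum_m\sum_{k\ne m}\Big(t_{mk}+\sum_{l\ne k,m}t_{ml}t_{lk}\Big)y_{km}^2-\sum_{k<l}\chi_{kl}(y_{kk}-y_{ll})^2.\end{aligned}\tag{3.5}$$

*Proof.* An orthonormal basis of the tangent space consists of the matrices $e_a\epsilon_k^T$ with $a>p$, together with
$$\eta^{kl}=\sqrt{t_{lk}}\,e_k\epsilon_l^T-\sqrt{t_{kl}}\,e_l\epsilon_k^T\qquad(k<l).$$
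Substitution in (3.1) gives
$$\mathcal K(\xi,e_a\epsilon_k^T)=B_{aa}\|z_k\|^2-y_{ak}^2-\sum_{m\ne k}t_{mk}y_{am}^2$$
and
$$\begin{aligned}\mathcal K(\xi,\eta^{kl})={}&t_{lk}\big(B_{kk}\|z_l\|^2-y_{kl}^2\big)+t_{kl}\big(B_{ll}\|z_k\|^2-y_{lk}^2\big)\\&-\chi_{kl}\big(4B_{kl}z_k^Tz_l+(y_{kk}-y_{ll})^2\big)-\sum_{m\ne k,l}\big(t_{ml}t_{lk}y_{km}^2+t_{mk}t_{kl}y_{lm}^2\big).\end{aligned}$$
Sum these expressions. The coefficient of $\|z_m\|^2$ is
$$\sum_{a>p}B_{aa}+\sum_{k\ne m}t_{mk}B_{kk}=\mathrm{Tr}(B)-B_{mm}-\sum_{k\ne m}t_{km}B_{kk},$$
which gives (3.5). ∎

We must minimize (3.5) over both $X$ and $\xi$. To do so, we split off the top eigenvalue:
$$B=B_0+\gamma u_1u_1^T,\qquad \gamma=b_1-b_2.$$
Thus $B_0$ has eigenvalues $b_2,b_2,b_3,\dots,b_d$. The next lemma handles the dependence on $X$. It uses both relations in (3.4).

**Lemma 3.6.** *Let $p\le d-1$, and let $e_0$ be a unit vector orthogonal to $e_1,\dots,e_p$. Put $\beta_k=e_k^TB_0e_k$ for $0\le k\le p$. For every $m\in\{1,\dots,p\}$,*
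$$\beta_0+\frac{\beta_m}2+\sum_{\substack{1\le k\le p\\k\ne m}}\frac{g_k\beta_k+b_1b_2}{g_k+b_2}\le\frac32b_2+\Phi.\tag{3.6}$$

*Proof.* Let $W=(I+b_2B^{-1})^{1/2}$. By (3.4), the vectors $f_k=We_k/\|We_k\|$, $1\le k\le p$, are orthonormal, and
$$\frac{g_k\beta_k+b_1b_2}{g_k+b_2}=f_k^TFf_k,\qquad F=W^{-2}(B_0+b_1b_2B^{-1}).$$
For $j\ge2$, the eigenvalue of $F$ on $u_j$ is $\phi(b_j)$. On $u_1$ it is
$$\frac{2b_1b_2}{b_1+b_2}\le\frac{b_1+b_2}2=\phi(b_2).$$
Hence $F\preceq\phi(B_0)$.

Let $\mathcal P=\mathrm{span}(e_0,e_m)$, and let $\mu_1\ge\mu_2$ be the extreme values of the Rayleigh quotient of $B_0$ on $\mathcal P$. Since $\beta_0\le\mu_1$ and $\beta_0+\beta_m=\mu_1+\mu_2$, we have $\beta_0+\beta_m/2\le\mu_1+\mu_2/2$.

The eigenvalues $b_j/(b_j+b_2)$ of $W^{-2}$ are ordered in the same way as those of $B_0$. By Chebyshev's weighted sum inequality, replacing a vector $x$ by $W^{-1}x$ does not decrease its Rayleigh quotient for $B_0$. The maximum and minimum on $W^{-1}\mathcal P$ are therefore at least $\mu_1$ and $\mu_2$, respectively. Let $f,f'$ be orthonormal vectors attaining them.

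The plane $W^{-1}\mathcal P$ is orthogonal to every $f_k$ with $k\ne m$. So the left side of (3.6) is at most
$$f^TB_0f+\tfrac12f'^TB_0f'+\sum_{k\ne m}f_k^T\phi(B_0)f_k,\tag{3.7}$$
where the $p+1$ vectors are orthonormal.

Complete these vectors to an orthonormal basis. Their squared coordinates in the basis $(u_j)$ form a doubly stochastic matrix, and (3.7) is linear in that matrix. By Birkhoff's theorem it suffices to bound (3.7) for permutation matrices. These assign the eigenvalues of $B_0$ to the functions
$$x,\qquad x/2,\qquad \phi(x)\ \ (p-1\text{ copies}),\qquad 0\ \ (d-p-1\text{ copies}).$$
On $[0,b_2]$,
$$\phi'(x)=1-\frac{b_2(b_1+b_2)}{(b_2+x)^2}\le\frac12.$$
Thus $x$ has the largest slope among these functions, and $x/2$ has the next largest. Swapping assignments so that $u_1$ goes to $x$, and then $u_2$ goes to $x/2$, does not decrease the sum. After these swaps the sum is at most $\frac32b_2+\Phi$. ∎

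**Theorem 3.7.** *Let $1\le p\le d-1$, and let $\Delta$ be given by (1.1). For every $X\in\mathcal M$ and every tangent vector $\xi$ at $X$,*
$$\mathrm{Ric}(\xi,\xi)\ge\Delta\cdot\mathrm{Tr}\big(\xi^TB\xi\,(X^TBM^{-1}BX)^{-1}\big).\tag{3.8}$$
*Equality holds for some $X$ and some $\xi\ne0$. In particular, $\mathcal M$ has positive Ricci curvature if and only if $\Delta>0$, and nonnegative Ricci curvature if and only if $\Delta\ge0$.*

*Proof.* Normalize $\sum_m\|z_m\|^2=1$, and put $E=\mathrm{Tr}(B)-\mathrm{Ric}(\xi,\xi)$. We must show that $E\le b_1+b_2+\Phi$.

*Step 1: grouping the columns in pairs.* Let $e_0$ maximize $e^TBe$ among unit vectors orthogonal to $e_1,\dots,e_p$. Then $\sum_{a>p}y_{am}^2\le(e_0^TBe_0)\|z_m\|^2$. In (3.5), the parenthesis multiplying $y_{km}^2$ is at most $T_m$. Also,
$$\chi_{kl}(y_{kk}-y_{ll})^2=t_{kl}y_{kk}^2+t_{lk}y_{ll}^2-(t_{kl}y_{kk}+t_{lk}y_{ll})^2.$$
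Using $\sum_iy_{im}^2=z_m^TBz_m$, we obtain
$$E\le e_0^TBe_0+\Psi(B)+\sum_{k<l}Q_{kl},$$
where
$$Q_{kl}=t_{kl}z_k^TBz_k+t_{lk}z_l^TBz_l-(t_{kl}y_{kk}+t_{lk}y_{ll})^2.$$

Let $s_k=u_1^Te_k$ for $0\le k\le p$. Directly from the definition of $\Psi$,
$$\Psi(u_1u_1^T)=\sum_{k=1}^ps_k^2-\sum_{k<l}D_{kl},$$
where
$$D_{kl}=t_{kl}s_l^2\|z_k\|^2+t_{lk}s_k^2\|z_l\|^2-4\chi_{kl}s_ks_l\,z_k^Tz_l.$$
Since $e_0^TBe_0=\beta_0+\gamma s_0^2$ and $\sum_{k=0}^ps_k^2\le1$, it follows that
$$E\le\gamma+\beta_0+\Psi(B_0)+\sum_{k<l}(Q_{kl}-\gamma D_{kl}).\tag{3.9}$$

*Step 2: decoupling a pair.* Fix $k<l$, and write $t=t_{kl}$ and $t'=t_{lk}$. We claim that
$$Q_{kl}-\gamma D_{kl}\le t(b_1-\gamma ts_k^2)\|z_k\|^2+t'(b_1-\gamma t's_l^2)\|z_l\|^2.\tag{3.10}$$
Decompose $z_k=\alpha_ku_1+z_k'$ with $z_k'\perp u_1$. Then
$$z_k^TBz_k\le b_1\|z_k\|^2-\gamma\|z_k'\|^2,\qquad y_{kk}=\sqrt{b_1}\,s_k\alpha_k+\sqrt{b_2}\,\omega_k,$$
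where $\omega_k^2\le(1-s_k^2)\|z_k'\|^2$ by Cauchy–Schwarz in $u_1^\perp$. The same holds for $l$.

Put $P=ts_k\alpha_k+t's_l\alpha_l$ and $R=t\omega_k+t'\omega_l$. Then
$$(ty_{kk}+t'y_{ll})^2=(\sqrt{b_1}P+\sqrt{b_2}R)^2=(\sqrt{b_2}P+\sqrt{b_1}R)^2+\gamma(P^2-R^2)\ge\gamma(P^2-R^2).$$
By convexity $R^2\le t\omega_k^2+t'\omega_l^2$. Therefore
$$Q_{kl}\le b_1\big(t\|z_k\|^2+t'\|z_l\|^2\big)-\gamma\big(P^2+ts_k^2\|z_k'\|^2+t's_l^2\|z_l'\|^2\big).\tag{3.11}$$

Since $4tt'\le2\sqrt{tt'}$, the form $t\|v\|^2+t'\|w\|^2-c\,tt'\,v^Tw$ is nonnegative for $0\le c\le4$. With $c=4$, this shows that the components $z_k',z_l'$ contribute a nonnegative amount to $D_{kl}$. Consequently,
$$P^2+D_{kl}\ge t^2s_k^2\alpha_k^2+t'^2s_l^2\alpha_l^2+\big[ts_l^2\alpha_k^2+t's_k^2\alpha_l^2-2tt's_ks_l\alpha_k\alpha_l\big].$$
The bracket is nonnegative by the case $c=2$. Combining this with (3.11), $t\ge t^2$ and $t'\ge t'^2$ proves (3.10).

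*Step 3: decoupling $\Psi(B_0)$.* The matrix $(\chi_{kl})$ has diagonal entries $1/4$. It is positive semidefinite because
$$\chi_{kl}=g_kg_l\int_0^\infty\tau e^{-\tau(g_k+g_l)}d\tau.$$
Since $b_2I-B_0\succeq0$, the Schur product theorem gives $\sum_{k,l}\chi_{kl}(b_2I-B_0)_{kl}\,z_k^Tz_l\ge0$. Equivalently,
$$4\sum_{k<l}\chi_{kl}(B_0)_{kl}\,z_k^Tz_l\le\frac12\sum_m(b_2-\beta_m)\|z_m\|^2.$$
Substituting this and (3.10) in (3.9), we get
$$E\le\sum_m\|z_m\|^2\Big(\gamma+\frac{b_2}2+\beta_0+\frac{\beta_m}2+\sum_{k\ne m}L_{mk}\Big),\tag{3.12}$$
where
$$L_{mk}=t_{km}\beta_k+t_{mk}(b_1-\gamma t_{mk}s_m^2).$$

*Step 4: eliminating $g_m$.* We show that
$$L_{mk}\le\frac{g_k\beta_k+b_1b_2}{g_k+b_2}.\tag{3.13}$$
Suppose first that $g_m\le b_2$. We have $L_{mk}\le(g_k\beta_k+g_mb_1)/(g_k+g_m)$. This is nondecreasing in $g_m$ because $\beta_k\le b_1$, so (3.13) follows.

Now suppose that $g_m>b_2$. Then $g_k\le b_2$ by (2.1). By (3.4),
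$$\frac1{g_m}=e_m^TB^{-1}e_m\ge\frac{s_m^2}{b_1}+\frac{1-s_m^2}{b_2}=\frac{b_1-\gamma s_m^2}{b_1b_2}.$$
Hence
$$b_1-\gamma t_{mk}s_m^2=t_{km}b_1+t_{mk}(b_1-\gamma s_m^2)\le b_1\frac{g_k+b_2}{g_k+g_m},$$
and so
$$L_{mk}\le\frac{g_k\beta_k}{g_k+g_m}+b_1(g_k+b_2)\frac{g_m}{(g_k+g_m)^2}.$$
Both terms decrease in $g_m$ for $g_m\ge g_k$. Replacing $g_m$ by $b_2$ gives (3.13).

Now (3.12), (3.13) and Lemma 3.6 give $E\le\gamma+2b_2+\Phi=b_1+b_2+\Phi$. This proves (3.8).

*Step 5: equality.* Let $J$ attain the maximum in (1.1). Take the eigenframe whose first column is $u_2/\sqrt{b_2}$ and whose other columns are indexed by $J$. Take $\xi=\sqrt{b_2/b_1}\,u_1\epsilon_1^T$, so that $z_1=u_1$ and the other $z_m$ vanish. By (3.5),
$$\mathrm{Ric}(\xi,\xi)=\mathrm{Tr}(B)-b_2-\sum_{j\in J}\frac{b_j^2}{b_2+b_j}-b_1\Big(1+\sum_{j\in J}\frac{b_2}{b_2+b_j}\Big)=\Delta.\qquad∎$$

In the remaining case $p=d$, the Ricci curvature is positive for every $M$. Indeed, (3.4) then gives $Be_k=g_ke_k$. Tangency gives $y_{kk}=0$, and $\|z_m\|^2=\sum_ky_{km}^2/g_k$. So (3.5) is a linear combination of the $y_{km}^2$, $k\ne m$, with coefficients
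$$\sum_{l\ne k,m}t_{ml}\Big(\frac{g_l}{g_k}-\frac{g_l}{g_k+g_l}\Big)>0.$$

### 3.5 Metric Selection and Curvature

If $M$ is scaled so that $b_1=1$, and $\kappa=\kappa(B,M)$, then Theorems 3.2 and 3.4 give
$$-\kappa/2\le K\le\kappa,\qquad \mathrm{inj}(\mathcal M)\ge\pi/\sqrt\kappa.$$
When $\Delta\ge0$, (3.8) and (2.1) also give $\mathrm{Ric}(\xi,\xi)\ge(\Delta/\kappa)\langle\xi,\xi\rangle_M$. The sign of $\Delta$, however, is better described by the effective rank than by $\kappa$.

**Corollary 3.8.** *Let $2\le p\le d-2$.*

1. *If $r(B,M)>p+1$, the Ricci curvature is positive.*
2. *If $r(B,M)\le(p+1)/2$, it is negative in some direction at some point.*
3. *For $\kappa\ge1$, it is positive for all $M$ with $\kappa(B,M)\le\kappa$ if and only if*
$$(p-1)\,\kappa(\kappa-1)<(d-p-1)(\kappa+1).$$

*The thresholds in 1 and 2 are the best possible ones that depend only on $p$.*

*Proof.* On $[0,b_2]$ we have $b_1/2\le\phi\le b_1$. Writing $r=r(B,M)$, we get
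$$b_1(r-p-1)\le\Delta<b_1\Big(r-\frac{p+1}2\Big),$$
which proves 1 and 2.

For sharpness in 1, take $b_1=\dots=b_p=1$ and $b_{p+1}=x<1$, and let the other eigenvalues tend to zero. Then $r\to p+x$ and $\Delta\to x-1<0$. For sharpness in 2, take $b_1=1$ and $b_2=\dots=b_d=x/(d-1)$, and let $d\to\infty$. Then $r=1+x$ and $\Delta\to x-(p-1)/2$.

For 3, normalize $b_d=1$. Then
$$\Delta=\min_J\Big[\sum_{j\ge3,\ j\notin J}b_j-\sum_{j\in J}\frac{b_2(b_1-b_j)}{b_2+b_j}\Big]\ge d-p-1-(p-1)\frac{\kappa(\kappa-1)}{\kappa+1},$$
with equality for the spectrum $(\kappa,\kappa,1,\dots,1)$. ∎

## 4 Theoretical Illustrations

In both examples $2\le p\le d-2$.

**Example 4.1. Rank-One Errors.** Two preconditioners with the same condition number $\kappa$ can give very different geometries.

Suppose first that $M=B-ww^T$ is SPD. The spectrum of $M^{-1}B$ is $(\kappa,1,\dots,1)$. The sectional curvature ranges over $[-\kappa^2/2,\kappa]$, and the injectivity radius is exactly $\pi/\sqrt\kappa$. The Ricci curvature is positive if and only if
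$$\kappa<\frac{2(d-2)}{p-1}-1.$$

Suppose instead that $M=B+ww^T$. The spectrum is $(1,\dots,1,1/\kappa)$, and the sectional curvature ranges over $[-\kappa/(\kappa+1),\kappa]$. Since $r(B,M)>d-1\ge p+1$, the Ricci curvature is positive for every $\kappa$.

Thus underestimating $B$ in one direction can destroy positive Ricci curvature, while overestimating it in one direction never does.

**Example 4.2. Dominant Subspace Preconditioning.** The experiments in [1] use a preconditioner of Gonen et al. [19]. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $B$, including any regularization. The rank-$q$ preconditioner keeps the eigenvectors of $B$ and its $q$ leading eigenvalues, and raises the remaining eigenvalues to $\lambda_q$. Hence
$$b_1=\dots=b_q=1,\qquad b_j=\lambda_j/\lambda_q\quad(j>q).$$

If $q\ge p+1$, then $r(B,M)>p+1$. The Ricci curvature is therefore positive for every $B$, however large the remaining condition number $\lambda_q/\lambda_d$ is.

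If $2\le q\le p$, then $\Delta\to q-p-1<0$ as $\lambda_{q+1}/\lambda_q\to0$. If $q=1$, then $r(B,M)\to1$ in the same limit, and part 2 of Corollary 3.8 applies. So $p+1$ is the smallest rank that guarantees positive Ricci curvature for all data.

## 5 Conclusions

We described how a constant preconditioner changes the geometry of the generalized Stiefel manifold. For $2\le p\le d-2$, the range of the sectional curvature depends only on the two largest and the two smallest eigenvalues of $M^{-1}B$. The injectivity radius is within a factor of $1.26$ of $\pi/\sqrt{K_+}$. For every $p$, we determined exactly which preconditioners give positive Ricci curvature.

Some questions remain. We have not found the exact injectivity radius when $b_2>b_d$, or the exact sectional curvature range for $p\ge d-1$. Our proofs also require $M$ to be constant, since this makes the ambient space flat. Point-dependent schemes $X\mapsto M_X$ would need additional control of the derivatives of $M_X$.
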